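# Self-Tuning Output Regulation of Stable Linear Plants under Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper considers output regulation of an unknown linear plant when the exosignal may be too large to cancel within the input limits. The target is then the best reachable steady state, and the question is whether a controller can find it without probing. The plant is stable and square, has no zeros on the unit circle, and has box-constrained inputs. The exosignal is a finite sum of sinusoids with known frequencies. The plant and the exosignal are otherwise unknown within a given compact set.

We isolate one obstruction, called locking. If the set contains no locked model, a certainty-equivalent predictive controller has regret, relative to the best input sequence in hindsight, at most proportional to one plus the noise energy. Under sub-Gaussian sensor noise, its expected regret over $N$ steps is $O(\log N)$.

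The obstruction is exact under Gaussian sensor noise, provided no channel of the optimal input is saturated at all times. The local minimax regret has order $\log N$ near an unlocked model, for every bound on the plant order. It has order $\sqrt N$ near a locked model, for all sufficiently large order bounds.

Every periodic exosignal that drives the input to its limit causes locking. With a single input, locking never occurs if no exosystem eigenvalue is a root of unity, whatever the amplitudes.

## I. Introduction

Predictive control is attractive for output regulation because it respects actuator limits. The internal model principle explains why exact regulation survives an inaccurate plant model [2], and Köhler, Müller and Allgöwer showed that a predictive controller can achieve regulation without solving the regulator equations [3]. Liu, Wang and Xie [1] recently replaced the plant model by input-output data. Their implementable regulator needs a periodic exosignal, a persistently exciting experiment, small noise, and a regulator input strictly inside the constraint set.

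The last requirement, shared by [3], makes the constraints inactive in steady state. When it fails, the natural target is the admissible motion with the smallest error. With a known model and a periodic reference, predictive control converges to such a motion [4]. With an unknown plant there is a new difficulty. Zero error can be recognized from measurements, but the optimality of a nonzero error depends on the response to inputs that have not been applied.

Adaptive control offers several related results. Minimum-variance self-tuning regulators have logarithmic regret [5], [6], and saturated one-step controllers were studied in [7]. The logarithmic bound in [8] requires feasible clipping or logarithmic saturation energy. Tracking guarantees for certainty-equivalent predictive control are given in [9]. Other formulations of adaptive predictive or constrained control have regret bounds $O(N^{2/3})$ [10], $O(N^{1/2+\epsilon})$ [11] and $\tilde O(\sqrt N)$ [12]. For unconstrained linear-quadratic control, the boundary between logarithmic and square-root regret is studied in [14]–[16].

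The closest idea is due to Schiffer and Janson [13]. They showed that enforcing constraints on a scalar plant with sufficient process noise provides free exploration, and obtained $\tilde O(\sqrt N)$ regret.

Three obstacles arise in the regulation problem. First, there may be no process noise, and sinusoids are not persistently exciting of high order. Second, the unknown exosignal masks the plant response at its own frequencies. Third, any excitation created by saturation vanishes as regulation becomes feasible.

We show that, apart from the locked models, an optimal input is exciting in proportion to the error that it leaves. This is exactly the amount of excitation needed to certify its optimality. Table I compares the settings. Unlike [1], we require a stable plant with no zeros on the unit circle, box constraints, and a known compact uncertainty set.

**Table I. Predictive approaches to constrained regulation.**

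| | Unknown plant | Exciting experiment needed | Regulator input may be infeasible | Unstable plants |
|---|---|---|---|---|
| [3] | no | – | no | yes |
| [4] | no | – | yes | yes |
| [1] | yes | yes | no | yes |
| This paper | yes | no, unless locked | yes | no |

Under these standing restrictions, the contributions are as follows.

- **c1)** A deterministic excitation inequality for constrained optimal inputs (Theorem 1), and arithmetic tests for its only obstruction, locking (Proposition 2).
- **c2)** A predictive regulator without probing for classes with no locked model. Its regret is bounded in terms of the noise energy and is logarithmic under sub-Gaussian sensor noise (Theorem 3). With unknown frequencies, a given horizon and such noise, a variant has regret $O(\log^2N)$ (Theorem 5).
- **c3)** Matching bounds showing that locking separates local minimax regret $\log N$ from $\sqrt N$ for large order bounds. This holds under Gaussian sensor noise at every model with no permanently saturated channel (Theorem 4).

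*Notation.* Signals are indexed by $\mathbb Z$, and $\sum_{t<N}$ runs from $0$ to $N-1$. The Euclidean norm of a vector, or of the coefficients of a polynomial, is $|\cdot|$. The $\ell^2$ and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The delay is $(qx)_t=x_{t-1}$. A filter $F(q)$ has adjoint $F^*=F(q^{-1})^\top$, and $\|F\|_1$ is the $\ell^1$ norm of its impulse response.

A *multisine* with frequencies $\zeta_1,\dots,\zeta_k$ is a real signal $\sum_i x_i\zeta_i^t$ with $|\zeta_i|=1$. Its *annihilator* is $\prod_i(1-\zeta_iq)$. Conversely, a bounded signal annihilated by a nonzero scalar polynomial of degree $k$ is a multisine with at most $k$ frequencies.

We set $\mathbb U=[-1,1]^m$, with normal cone $\mathcal N(\cdot)$ and unit vectors $\mathbf e_j$. A *multiplier* for $u\in\mathbb U^{\mathbb Z}$ is a bounded signal $\mu$ with $\mu_t\in\mathcal N(u_t)$ for all $t$. Positive constants $C,c$ may change from line to line and never depend on $t$ or $N$.

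## II. Excitation Generated by Input Saturation

Consider the system
$$w_{t+1}=Sw_t,\qquad x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=C_0x_t+Fw_t$$
with $u_t,y_t\in\mathbb R^m$. Let $A$ be Schur stable, and let $S$ be diagonalizable with its eigenvalues on the unit circle. Setting $u_t=0$ for $t<0$, we obtain
$$y_t=(Gu)_t+d_t+\omega_t,\qquad G=b(q)/a(q),\qquad t\ge0. \tag{1}$$
Here $a(q)=\det(I-qA)$, the multisine $d$ has its frequencies in the spectrum of $S$, and $\omega$ is a decaying transient. We allow $\omega$ to be any deterministic disturbance.

**Definition 1.** A *model* of order $n$ is a triple $\theta=(a,b,d)$ such that:

- $a$ is a scalar polynomial of degree at most $n$, with $a(0)=1$ and no zero in the closed unit disk;
- $b$ is an $m\times m$ polynomial matrix of degree at most $n$, with $b(0)=0$, that is invertible on the unit circle;
- $d$ is a multisine.

A *class* is a set of models of order $n$ whose signals $d$ are uniformly bounded and have at most $\nu$ frequencies each. It must be invariant under time shifts of $d$. It must also be compact for convergence of $(a,b)$ together with pointwise convergence of $d$.

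For $u\in\mathbb U^{\mathbb Z}$, define the model output and the cost gradient by
$$y^\theta[u]=Gu+d,\qquad g^\theta[u]=G^*y^\theta[u].$$
The *regulator input* is $u^{\rm r}=-G^{-1}d$. It need not take values in $\mathbb U$.

On a class, $y^\theta[u]$ and $g^\theta[u]$ are uniformly bounded. They are also Lipschitz in the supremum norm with respect to
$$\operatorname{dist}(\theta,\theta')=|a-a'|+|b-b'|+\|d-d'\|_\infty .$$
There are $\gamma_0>0$ and $\rho_0<1$ such that $\|Gx\|\ge\gamma_0\|x\|$ and such that $G$, $G^*G$, $1/a$ and $1/(aa')$ have impulse responses of size $O(\rho_0^{|k|})$.

Fix $\rho\in(\rho_0,1)$ close enough to $1$ for Lemma 1 and Theorem 1 below, and define the local norm
$$[\![x]\!]_t=\sum_{s\in\mathbb Z}\rho^{|s-t|}|x_s|.$$
The triangle inequality and Young's inequality give
$$[\![x]\!]_{t+k}\le\rho^{-|k|}[\![x]\!]_t,\qquad \sum_{t<N}[\![x]\!]_t^2\le C\Big(\|x\|_\infty^2+\sum_{t<N}|x_t|^2\Big). \tag{2}$$

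### A. The Best Reachable Steady State

The following estimate uses the exponential conjugation argument of Combes and Thomas [17].

**Lemma 1.** Let $u,u'\in\mathbb U^{\mathbb Z}$ agree outside $I\subseteq\mathbb Z$ and have multipliers $\mu,\mu'$. Put $r=\mu+g^\theta[u]$ and $r'=\mu'+g^\theta[u']$. Then, uniformly on a class and in $t$,
$$\sup_s\rho^{|s-t|}|u_s-u'_s|\le C\sum_{s\in I}\rho^{|s-t|}|r_s-r'_s|.$$

*Proof.* Let $x=u-u'$, $H=G^*G$ and $W=\operatorname{diag}(\rho^{|s-t|})$. For $\rho$ close to $1$,
$$\|WHW^{-1}-H\|\le\sum_k\|H_k\|(\rho^{-|k|}-1)\le\gamma_0^2/2 .$$
Monotonicity of $\mathcal N$ gives $x_s^\top(Hx)_s\le x_s^\top(r_s-r'_s)$. Hence
$$\tfrac12\gamma_0^2\|Wx\|^2\le\langle Wx,WHx\rangle\le\|Wx\|\,\|1_IW(r-r')\|,$$
which implies the claim. ∎

**Proposition 1.** Every model has exactly one $u^*\in\mathbb U^{\mathbb Z}$ for which $\mu^*=-g^\theta[u^*]$ is a multiplier. On a class, $\theta\mapsto u^*$ is Lipschitz in the supremum norm. The signal $u^*$ is almost periodic, and it is $T$-periodic if $d$ is. The output $y^*=y^\theta[u^*]$ vanishes if and only if $u^{\rm r}\in\mathbb U^{\mathbb Z}$.

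*Proof.* Minimize $2\langle G^*d,u\rangle+\|Gu\|^2$ over inputs supported in $[-k,k]$. The multiplier condition holds on that interval, so a pointwise subsequential limit as $k\to\infty$ gives $u^*$. Lemma 1 gives uniqueness and Lipschitz dependence. Applying these to the shifts of $d$ gives the periodicity statements. Finally, $g^\theta[u^{\rm r}]=0$ and $y^*=G(u^*-u^{\rm r})$. ∎

We call $(u^*,y^*)$ the *best reachable steady state*. By (9) below, it minimizes the output energy on every horizon up to a bounded term.

### B. Locked Models

**Definition 2.** A model is *locked at level $D$* if:

1. $\sup_{t,j}|u^*_{t,j}|=1$;
2. $p(q)u^*=0$ for some nonzero polynomial row $p$ of degree at most $D$;
3. in the case $m=1$, $u^*$ is identically $1$ or identically $-1$ on a residue class modulo some $T\le6^D$.

A model is *locked* if it is locked at some level.

Thus a locked input reaches its limits without being persistently exciting of every order.

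**Remark 1 (Fixed frequencies).** Restrict the frequencies to a fixed finite set $\Lambda$. The models of order $n$ then form an open subset of a Euclidean space, and the shifts generate a compact group acting on it. By Proposition 1, the models locked at level $D$ form a relatively closed set. This set is shift invariant, and hence invariant under the group. Therefore a compact set of models that avoids it generates a class that avoids it.

The next lemma accounts for condition 3. Its proof uses the universal ambient group construction from additive combinatorics [18, Ch. 5].

**Lemma 2.** Let $u,\mu$ be scalar multisines with frequencies among $\zeta_1,\dots,\zeta_D$, and suppose that $\mu_t(u_t-1)(u_t+1)=0$ for all $t$. Then there is $T\le6^D$ such that, on each residue class modulo $T$, one of the three factors vanishes identically.

*Proof.* Write $\zeta^k=\prod_i\zeta_i^{k_i}$. Let $\Gamma$ be the quotient of $\mathbb Z^D$ by the subgroup generated by all $k$ with $\sum_i|k_i|\le6$ and $\zeta^k=1$. Lift $u$ and $\mu$ to the group ring $\mathbb C[\Gamma]$ by replacing $\zeta_i^t$ with the $i$-th generator.

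The lifted product contains only monomials of degree at most three. Two such monomials coincide in $\Gamma$ exactly when they have the same frequency. Distinct exponentials are linearly independent, so the lifted product is zero.

Write $\Gamma=\Gamma_0\times\mathbb Z^l$ with $\Gamma_0$ finite of order $T$. By the Smith normal form, $T$ divides a nonzero minor of the matrix of relations, or equals $1$. Hadamard's inequality gives $T\le6^D$.

Evaluation at time $t$ is the character $k\mapsto(\zeta^k)^t$ of $\Gamma$, and its restriction to $\Gamma_0$ depends only on $t$ modulo $T$. All evaluations in one residue class therefore factor through one ring homomorphism $\mathbb C[\Gamma]\to\mathbb C[\mathbb Z^l]$. The target is an integral domain, so one of the three factors is mapped to zero. ∎

**Proposition 2 (Tests for locking).**

(a) Let $m=1$, and let $d$ have at most $\nu$ frequencies. Suppose that the mean of $u^{\rm r}$ over every residue class of modulus at most $6^{D+\nu}$ lies in $(-1,1)$. Then the model is not locked at level $D$.

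(b) If $d$ is periodic and $u^{\rm r}$ reaches or exceeds an input limit, the model is locked.

(c) If one channel of $u^*$ saturates and another never does, the model is locked.

*Proof.* (a) Suppose that the model is locked at level $D$. If $\mu^*=0$, then $u^{\rm r}=u^*$, and condition 3 contradicts the hypothesis.

Otherwise, $u^*$ and $\mu^*$ are multisines with at most $D+\nu$ frequencies in total. Take $T$ from Lemma 2, and let $\mathcal P$ average over the residue classes modulo $T$. This operator commutes with filters, and $u^*-u^{\rm r}=-(G^*G)^{-1}\mu^*$. Hence
$$\sum_{t=1}^T(\mathcal P\mu^*)_t(\mathcal Pu^*-\mathcal Pu^{\rm r})_t\le0 .$$
On a residue class where $\mu^*\not\equiv0$, we have $u^*\equiv\varsigma\in\{\pm1\}$ and $\varsigma\mu^*\ge0$. A nonnegative nonzero multisine has positive mean, and $|\mathcal Pu^{\rm r}|<1$. The corresponding term is therefore positive. All other terms vanish, which is a contradiction.

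(b) The input $u^*$ is periodic. It saturates at some time, since otherwise $\mu^*=0$ and $u^*=u^{\rm r}$. All three conditions follow.

(c) If channel $j$ never saturates, then $\mathbf e_j^\top G^*G(u^*-u^{\rm r})=0$. With $\chi$ the annihilator of $d$, the input $u^*$ is annihilated by
$$p(q)=\chi(q)\,q^n\,\mathbf e_j^\top b(q^{-1})^\top b(q), \tag{3}$$
whose $j$-th entry is nonzero. ∎

### C. The Excitation Inequality

**Theorem 1.** Let $\Theta$ be a class with no model locked at level $D=2n+3\nu$. For all $\theta\in\Theta$, all $u\in\mathbb U^{\mathbb Z}$ with multiplier $\mu$, all polynomial rows $p$ of degree at most $2n+2\nu$, and all $t$,
$$|p|\,\big|y^\theta[u]_t\big|\le C[\![p(q)u]\!]_t+C|p|\,[\![\mu+g^\theta[u]]\!]_t . \tag{4}$$

*Proof.* Increasing $\rho$ weakens (4), so it suffices to find one $\rho<1$ for which it holds. Suppose that there is none.

**Step I.** For each $j\ge2$, take a counterexample $(\theta_j,u^j,\mu^j,p_j,t)$ with $C=j$, $\rho=\rho_j=1-1/j$ and $|p_j|=1$. Write $y^j=y^{\theta_j}[u^j]$ and $r^j=\mu^j+G_j^*y^j$.

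Choose $s$ maximizing $\rho_j^{|s-t|}|y^j_s|$, and move the time origin to $s$. Shift invariance keeps $\theta_j$ in $\Theta$. With $\alpha_j=|y^j_0|>0$, we have for all $k$
$$|y^j_k|\le\alpha_j\rho_j^{-|k|},\qquad |(p_ju^j)_k|+|r^j_k|\le\alpha_j\rho_j^{-|k|}/j . \tag{5}$$

**Step II.** Pass to a subsequence along which $\theta_j\to\theta$, $p_j\to p$ and $\alpha_j\to\alpha\ge0$, and along which $u^j\to\bar u$ and $y^j/\alpha_j\to\bar y$ pointwise. Then $\|\bar y\|_\infty=|\bar y_0|=1$.

Since $\rho_j\to1$, the bounds (5) allow dominated convergence in every filter. Thus $\mu^j/\alpha_j$ converges to $\bar\mu=-G^*\bar y$, which is a multiplier for $\bar u$. It is nonzero because $G^*$ is invertible on bounded signals. Moreover,
$$G\bar u+d=\alpha\bar y,\qquad p(q)\bar u=0 .$$
Hence $-g^\theta[\bar u]=\alpha\bar\mu$ is a multiplier, and $\bar u=u^*$. As $\bar\mu\ne0$, this input saturates. Conditions 1 and 2 of Definition 2 hold.

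**Step III.** Let $m=1$. We may assume that the annihilators $\chi_j$ of $d_j$ converge to some $\chi$, and $\chi(0)=1$. Divide the identity $\chi_jp_jy^j=\chi_jG_j(p_ju^j)$ by $\alpha_j$. By (5), the limit is $\chi p\,\bar y=0$.

Therefore $\bar u$ and $\bar\mu$ are multisines with at most $D$ frequencies in total. Since $\bar\mu\neq0$, Lemma 2 gives condition 3.

For every $m$, the model $\theta\in\Theta$ is thus locked at level $D$, a contradiction. ∎

For $u=u^*$ and $\mu=\mu^*$, the last term of (4) vanishes. Excitation of the kind assumed in [1, Prop. 1] is then produced by the optimization itself, at a level proportional to the remaining error. It follows that an input which is optimal for a model, and whose effect that model predicts correctly, is optimal for the plant.

**Corollary 1.** Under the hypothesis of Theorem 1, for all $\theta,\theta'\in\Theta$ and all $u$ with multiplier $\mu$,
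$$|\mu_t+g^\theta[u]_t|\le C[\![\mu+g^{\theta'}[u]]\!]_t+C[\![y^\theta[u]-y^{\theta'}[u]]\!]_t . \tag{6}$$

*Proof.* Put $y'=y^{\theta'}[u]$, $e=y^\theta[u]-y'$ and $\Pi=a'b-ab'$. Then
$$g^\theta[u]-g^{\theta'}[u]=G^*e+\big(\Pi/(aa')\big)^*y' .$$
At time $t$, the first term is at most $C[\![e]\!]_t$. The second is at most $C\sum_{k\ge0}\rho_0^k|\Pi||y'_{t+k}|$.

Let $\chi,\chi'$ be the annihilators of $d,d'$, and let $p$ be the row of $\chi\chi'\Pi$ with the largest norm. The polynomial $\chi\chi'$ has constant term $1$ and bounded coefficients, so $|p|\ge c|\Pi|$. The identity $\chi\chi'\Pi u=\chi\chi'aa'e$ gives $[\![pu]\!]_t\le C[\![e]\!]_t$. Apply (4) to $\theta'$ at the times $t+k$, and sum using (2) and $\rho_0<\rho$. ∎

## III. Certainty-Equivalent Predictive Regulation

### A. Problem Formulation

The controller observes $\tilde y_t=y_t+\varepsilon_t$ and has no offline data.

**Assumption 1.** The true model $\theta$ belongs to a known class $\Theta$ that contains no model locked at level $2n+3\nu$.

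Performance is measured against the best admissible input chosen with full knowledge of the plant and the disturbances:
$$R_N=\sum_{t<N}|y_t|^2-\min_{u'}\sum_{t<N}\big|y^\theta[u']_t+\omega_t\big|^2 .$$
The minimum is over $u'\in\mathbb U^{\mathbb Z}$ with $u'_t=0$ for $t<0$. We also use
$$\bar R_N=R_N+\sum_{t<N}|u_t-u^*_t|^2 .$$

**Problem 1.** Choose $u_t\in\mathbb U$ from the past measurements so that $\bar R_N$ grows as slowly as possible.

### B. Predictive Controller

Let $\theta_t\in\Theta$ be the current estimate, and let $L_t=\lceil\log^2(t+2)\rceil$. At time $t$, solve the convex quadratic program
$$\begin{aligned}\min_{\bar u}\ &\sum_{s=t+1}^{t+L_t}\big|y^{\theta_t}[\bar u]_s\big|^2\\ \text{s.t. }&\bar u_s=u_s\ \ (s<t),\qquad \bar u_s\in\mathbb U\ \ (t\le s<t+L_t),\end{aligned} \tag{7}$$
and apply $u_t=\bar u_t$ from any minimizer. There are no terminal ingredients and no probing signal, and the problem is always feasible.

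### C. Closed-Loop Guarantees

Define the prediction error and the variation by
$$\eta_t=y^{\theta_t}[u]_t-y^\theta[u]_t,\qquad \delta_t=\operatorname{dist}(\theta_t,\theta_{t+1})+\rho^{L_t}.$$
For $t<0$, set $\theta_t=\theta_0$ and $\delta_t=1$. Note that $\sum_{t\ge0}\rho^{2L_t}<\infty$. The next two lemmas hold on every class, including those with locked models.

**Lemma 3.** The closed-loop input of (7) has a uniformly bounded multiplier $\mu$ such that $\kappa_t=\mu_t+g^{\theta_t}[u]_t$ satisfies
$$|\kappa_t|\le C\sum_{j\ge t}\rho_0^{\,j-t}\delta_j .$$

*Proof.* See Appendix A. ∎

**Lemma 4.** Let $u\in\mathbb U^{\mathbb Z}$ vanish for $t<0$ and have a multiplier $\mu$ with $\|\mu\|_\infty\le C$. Then
$$\bar R_N\le C\Big(1+\sum_{t<N}\big(|\mu_t+g^\theta[u]_t|^2+|\omega_t|^2\big)\Big). \tag{8}$$

*Proof.* Let $J(u)=\sum_{t<N}|y^\theta[u]_t|^2$. For any $u,u'\in\mathbb U^{\mathbb Z}$, put $x=(u'-u)1_{[0,N)}$. Expanding the square gives
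$$J(u')-J(u)=2\langle g^\theta[u],x\rangle+\|Gx\|^2+O(1). \tag{9}$$
The remainder is bounded because the effect of inputs before time $0$, and the tail of $Gx$ after time $N$, decay geometrically.

Let $u'$ attain the minimum in $R_N$. The disturbance adds to (9) the term
$$2\sum_{t<N}\omega_t^\top(Gx)_t\ge-\tfrac12\|Gx\|^2-2\sum_{t<N}|\omega_t|^2 .$$
Since $\langle\mu,x\rangle\le0$, it follows that
$$-R_N\ge2\langle\mu+g^\theta[u],x\rangle+\tfrac12\gamma_0^2\|x\|^2-2\sum_{t<N}|\omega_t|^2-C .$$
Completing the square bounds $R_N$. Lemma 1 gives $|u_t-u^*_t|\le C[\![\mu+g^\theta[u]]\!]_t$, and (2) then bounds the remaining sum. ∎

**Theorem 2 (Regulation reduces to prediction).** Under Assumption 1, for every sequence $\theta_t\in\Theta$, controller (7) satisfies
$$\bar R_N\le C\Big(1+\sum_{t<N}\big(|\eta_t|^2+\operatorname{dist}(\theta_t,\theta_{t+1})^2+|\omega_t|^2\big)\Big).$$

*Proof.* The triangle inequality gives $\sum_s\rho^{|s-t|}\operatorname{dist}(\theta_s,\theta_t)\le C[\![\delta]\!]_t$. Apply (6) with $\theta'=\theta_t$, and replace $\theta_t$ by $\theta_s$ in the $s$-th term of each local norm. This yields
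$$|\mu_t+g^\theta[u]_t|\le C\big([\![\kappa]\!]_t+[\![\eta]\!]_t+[\![\delta]\!]_t\big).$$
The signals $\kappa,\eta,\delta$ are uniformly bounded, and $|\kappa_t|\le C[\![\delta]\!]_t$ by Lemma 3. Square, sum using (2), and apply Lemma 4. ∎

Theorem 2 does not require the estimates to converge to $\theta$.

## IV. Self-Tuning Regulation from Noisy Data

### A. Recursive Estimator

Suppose that all frequencies lie in a known nonempty set $\Lambda$, closed under conjugation, with $\nu$ elements. Let $\mathcal M_t\in\mathbb R^\nu$ be the associated basis of real sinusoids, as in [1]. Writing $a(q)d=h\mathcal M$, identify a model with the vector of free coefficients of $(a,b,h)$.

By Remark 1, we can cover $\Theta$ by closed balls $\mathcal B_1,\dots,\mathcal B_K$ of models that generate a class satisfying Assumption 1. Let $a^i$ be the denominator at the center of $\mathcal B_i$. Take the balls so small that
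$$\|a/a^i-1\|_1\le\tfrac12\quad\text{on }\mathcal B_i . \tag{10}$$

Each ball carries an output-error predictor with a fixed prefilter [19] and a projected least-squares update [20]. Let $\theta^i_t=(a_t,b_t,h_t)\in\mathcal B_i$ be its estimate. With $\xi_t=0$ for $t<0$, set
$$\xi_t=(1-a_t(q))\xi_t+\frac{b_t(q)}{a^i(q)}u_t+h_t\frac1{a^i(q)}\mathcal M_t=:\phi_t^\top\theta^i_t,\qquad \hat y^i_t=a^i(q)\xi_t . \tag{11}$$
The coefficients in (11) are frozen at time $t$, and the regressor matrix $\phi_t$ depends only on past data. Starting from $V_{-1}=I$, update
$$V_t=V_{t-1}+\phi_t\phi_t^\top,\qquad \theta^i_{t+1}=\operatorname{proj}_{\mathcal B_i}^{V_t}\big(\theta^i_t+V_t^{-1}\phi_t(\tilde y_t-\hat y^i_t)\big), \tag{12}$$
where the projection uses the norm $|x|_{V_t}^2=x^\top V_tx$.

A supervisor in the spirit of [21] compares the predictors through
$$\ell_i(t)=\sum_{s<t}|\tilde y_s-\hat y^i_s|^2,\qquad Q_i(t)=\max_{0\le s\le t}\Big(\ell_i(s)-\min_j\ell_j(s)\Big).$$

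**Algorithm 1 (Self-tuning predictive regulator).** Choose any $\theta^i_0\in\mathcal B_i$. At each time $t\ge0$:

1. Let $i_t$ be the least index minimizing $\lfloor Q_i(t)\rfloor$, and set $\theta_t=\theta^{i_t}_t$.
2. Solve (7) and apply $u_t$.
3. Measure $\tilde y_t$ and update every predictor by (11) and (12).

### B. Main Results

The noise is called *$\sigma$-sub-Gaussian* if $\mathbb E[\exp(x^\top\varepsilon_t)\mid\text{past}]\le\exp(\sigma^2|x|^2/2)$ for all $x$ and $t$.

**Theorem 3 (Self-tuning guarantee).** Let Assumption 1 hold with a known frequency set. There is a constant $C$, depending only on $\Theta$ and its cover, such that Algorithm 1 has the following properties.

(a) For every noise sequence and every $N$,
$$\bar R_N\le C\Big(1+\sum_{t<N}\big(|\varepsilon_t|^2+|\omega_t|^2\big)\Big). \tag{13}$$

(b) For $\sigma$-sub-Gaussian noise and $N\ge2$,
$$\mathbb E\bar R_N\le C\Big(1+\sigma^2\log N+\sum_{t<N}|\omega_t|^2\Big).$$

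*Proof.* See Appendix B. ∎

If $\varepsilon$ and $\omega$ have finite energy, the loop therefore converges to the best reachable steady state. If $\omega$ has finite energy and $|\varepsilon_t|\le\bar\varepsilon$, the long-run excess cost per step is at most $C\bar\varepsilon^2$. The noise level need be neither small nor known.

**Corollary 2.** Let $m=1$, and suppose that no element of $\Lambda\setminus\{1\}$ is a root of unity. Then Theorem 3 applies to every compact set of models, of any order, on which the mean of $u^{\rm r}$ lies in $(-1,1)$. The amplitudes of the sinusoids may be arbitrarily large.

*Proof.* The mean of $u^{\rm r}$ over any residue class equals its overall mean. Apply Proposition 2(a) and Remark 1. ∎

We next show that locking is an obstruction for every controller. Let $\omega=0$, and let the $\varepsilon_t$ be independent Gaussian vectors with mean zero and covariance $\sigma^2I$, where $\sigma>0$. For a set $\mathcal B$ of models, define
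$$\mathcal R_N(\mathcal B)=\inf\sup_{\theta\in\mathcal B}\mathbb ER_N .$$
The infimum is over all causal controllers with inputs in $\mathbb U$. They may be randomized and may know $N$, $\sigma$ and $\mathcal B$.

**Theorem 4 (Dichotomy).** Let $\theta^\circ$ be a model of order $n_0$ with frequencies in $\Lambda$. Suppose that each channel of its input $u^*$ lies in $(-1,1)$ at some time. Let $\mathcal B$ denote a closed ball of positive radius around $\theta^\circ$, consisting of models of order $n\ge n_0$ with frequencies in $\Lambda$.

(a) If $\theta^\circ$ is not locked, then for every $n$, every sufficiently small $\mathcal B$ and all large $N$,
$$c\log N\le\mathcal R_N(\mathcal B)\le C\log N .$$
Algorithm 1 attains the upper bound and satisfies (13).

(b) If $\theta^\circ$ is locked, then for every sufficiently large $n$, every $\mathcal B$ and all large $N$,
$$c\sqrt N\le\mathcal R_N(\mathcal B)\le C\sqrt N .$$
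Moreover, no deterministic controller satisfies a bound of the form (13) on $\mathcal B$.

The constants depend on $\mathcal B$ and $\sigma$.

*Proof.* See Appendix C. ∎

Theorems 1 and 2 do not use knowledge of the frequencies. When these are unknown, fix $N\ge2$ and use least squares with hysteresis [21]. Put
$$\ell_t(\theta')=\sum_{s<t}\big|\tilde y_s-y^{\theta'}[u]_s\big|^2 .$$
Start from any $\theta_0\in\Theta$, and keep $\theta_t=\theta_{t-1}$ unless
$$\ell_t(\theta_{t-1})>\min_\Theta\ell_t+\kappa_0\log N. \tag{14}$$
When (14) holds, let $\theta_t$ be a minimizer. This minimization is nonconvex.

**Theorem 5 (Unknown frequencies).** Let Assumption 1 hold, let the noise be $\sigma$-sub-Gaussian, and let $\sum_t|\omega_t|^2\le\bar\omega$. If $\kappa_0$ is sufficiently large in terms of $\Theta$, $\sigma$ and $\bar\omega$, then (7) and (14) achieve $\mathbb E\bar R_N\le C\log^2N$.

*Proof.* See Appendix D. ∎

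For $m=1$, Proposition 2(a) allows the unknown frequencies to range over any compact subset of the unit circle that avoids the finitely many roots of unity of order at most $6^{2n+4\nu}$.

## V. An Analytical Example

Let $G=q$ and $d_t=-A_0\cos(\Omega(t-1))$, with $A_0>1$. Then $u^*_t=\operatorname{sat}(A_0\cos\Omega t)$. If $\Omega/2\pi$ is irrational, Corollary 2 gives logarithmic regret on every compact uncertainty set with this frequency.

Now take $\Omega=2\pi/20$, the fundamental frequency used in [1]. The model is locked by Proposition 2(b). To see what cannot be learned, let
$$\Delta(q)=\sum_{k=1}^{20}\sin(\Omega(k-1))\,q^k .$$
The signal $\Delta u^*$ is a sinusoid of frequency $\Omega$. Under the input $u^*$, the plant $G+\alpha\Delta$ with exosignal $d-\alpha\Delta u^*$ therefore gives the same output for every $\alpha$.

However, $\Delta^*y^*$ is a nonzero multiple of $\sin\Omega t$. It does not vanish at $t=5$, where $u^*_5=0$ is unsaturated. Hence $u^*$ is not optimal for small $\alpha\ne0$, and a controller must depart from $u^*$ to discover this. Appendix C turns this observation into regret of order $\sqrt N$ for every $n\ge20$.

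## VI. Conclusions

For stable square plants with box constraints and no zeros on the unit circle, saturation supplies the excitation needed to reach the best admissible steady state, unless the uncertainty set contains a locked model. Periodicity simplifies feasible regulation in [1], but it causes locking once the input saturates. With one input, exosystems without roots of unity never cause it.

The constant in Theorem 1 comes from compactness and is not explicit. Theorem 4 leaves out models with a permanently saturated channel, and it does not give the smallest order at which locking becomes costly. Unstable plants and optimal control under persistent process noise are not treated.

## Appendix A: Proof of Lemma 3

Let $\bar u^t$ be the plan computed at time $t$, extended by zero from time $t+L_t$ onward. The optimality conditions of (7) give a uniformly bounded multiplier $\mu^t$ supported on the horizon. There, $-\mu^t$ is the gradient $g^{\theta_t}[\bar u^t]$ with the outputs after time $t+L_t$ omitted. Consequently,
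$$\big|\mu^t_s+g^{\theta_t}[\bar u^t]_s\big|\le C\min\{1,\rho_0^{\,t+L_t-s}\},\qquad s\ge t. \tag{15}$$

The plans $\bar u^t$ and $\bar u^{t+1}$ agree for $s\le t$. Apply Lemma 1 with the model $\theta_t$ and $I=(t,\infty)$. Using (15), $L_{t+1}\ge L_t$ and $\rho_0<\rho$, we get
$$|\bar u^{t+1}_s-\bar u^t_s|\le C\rho^{-(s-t)}\delta_t,\qquad s>t .$$
Since $u_s=\bar u^s_s$, telescoping gives $|u_s-\bar u^t_s|\le C\sum_{j=t}^{s-1}\rho^{-(s-j)}\delta_j$. Therefore
$$\big|g^{\theta_t}[u]_t-g^{\theta_t}[\bar u^t]_t\big|\le C\sum_{s>t}\rho_0^{\,s-t}\sum_{j=t}^{s-1}\rho^{-(s-j)}\delta_j\le C\sum_{j\ge t}\rho_0^{\,j-t}\delta_j .$$
For $t\ge0$, take $\mu_t=\mu^t_t$ and use (15) at $s=t$. For $t<0$, take $\mu_t=0$ and recall that $\delta_t=1$. ∎

## Appendix B: Proof of Theorem 3

Write $v=\omega+\varepsilon$, $e^i=\hat y^i-y^\theta[u]$ and $E_i(t)=\sum_{s<t}|e^i_s|^2$. Then $\tilde y-\hat y^i=v-e^i$. Let $\gamma^i_t=\operatorname{tr}(\phi_t^\top V_t^{-1}\phi_t)\le m$ for predictor $i$.

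**Step I (Bounds for every predictor).** By (11), the value of $(a_t/a^i)\hat y^i$ at time $t$ is uniformly bounded. The filter $a_t/a^i-1$ is strictly causal, so (10) gives
$$|\hat y^i_t|\le C+\tfrac12\sup_{s<t}|\hat y^i_s| .$$
Hence $\hat y^i$, $e^i$ and $\phi$ are uniformly bounded.

We have $\gamma^i_t\le\log\det V_t-\log\det V_{t-1}$. Also,
$$(\gamma^i_t)^2\le C\|V_t^{-1}\phi_t\|_F^2\le C\operatorname{tr}(V_{t-1}^{-1}-V_t^{-1}).$$
Both bounds telescope, so for $N\ge2$
$$\sum_{t<N}\gamma^i_t\le C\log N,\qquad \sum_{t<N}(\gamma^i_t)^2\le C. \tag{16}$$
Finally, for every $\theta'\in\mathcal B_i$, equation (11) gives
$$\Big(\frac{a'}{a^i}\big(\hat y^i-y^{\theta'}[u]\big)\Big)_s=\phi_s^\top(\theta^i_s-\theta'),\qquad s\ge0. \tag{17}$$
The left side is uniformly bounded for $s<0$.

**Step II (The noise).** Let $i_*$ index a ball containing $\theta$, and put $z_t=\phi_t^\top(\theta^{i_*}_t-\theta)$ for that predictor. Define
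$$\Xi=\sum_i\sum_{t<N}\gamma^i_t|v_t|^2+\max_{x}\max_{0\le t\le N}\Big(2\Big|\sum_{s<t}x_s^\top v_s\Big|-\frac18\sum_{s<t}|x_s|^2\Big),$$
where $x$ ranges over $z,e^1,\dots,e^K$. Both summands are nonnegative. Young's inequality gives $\Xi\le C\sum_{t<N}|v_t|^2$.

Under sub-Gaussian noise, each $x$ and each $\gamma^i$ is predictable. Hence
$$\exp\Big(\frac1{32\sigma^2}\sum_{s<t}\big(\pm2x_s^\top\varepsilon_s-\tfrac1{16}|x_s|^2\big)\Big)$$
is a nonnegative supermartingale. By the maximal inequality, the supremum over $t$ of the inner sum has expectation at most $32\sigma^2$. Combine this with $2|x^\top\omega|\le|x|^2/16+16|\omega|^2$ and (16). We obtain
$$\mathbb E\Xi\le C\Big(\sigma^2\log N+\sum_{t<N}|\omega_t|^2\Big).$$
By Theorem 2, applied to the class generated by the balls, both claims follow once we show that
$$\sum_{t<N}\big(|\eta_t|^2+|\theta_{t+1}-\theta_t|^2\big)\le C(1+\Xi). \tag{18}$$

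**Step III (The correct ball).** Write $e=e^{i_*}$, $\gamma=\gamma^{i_*}$ and $\tilde\theta_t=\theta^{i_*}_t-\theta$. In this step, $\ell^2$ norms are taken over $[0,N)$.

By (17), $z=(a/a^{i_*})e$ for $t\ge0$. Thus (10) gives $\|z-e\|\le\frac12\|e\|+C$. The projection is nonexpansive, so
$$|\tilde\theta_{t+1}|^2_{V_t}\le|\tilde\theta_t|^2_{V_{t-1}}+|z_t|^2+2z_t^\top(v_t-e_t)+\gamma_t|v_t-e_t|^2 .$$
Since $e$ is bounded, (16) gives $\sum_{t<N}\gamma_t|e_t|^2\le C\|e\|$. Summing the preceding inequality yields
$$\|e\|^2-\|z-e\|^2\le C+\tfrac18\|z\|^2+2\Xi+C\|e\| .$$
Now use $\|z\|\le\frac32\|e\|+C$ and $1-\frac14-\frac9{32}>0$. It follows that $E_{i_*}(N)\le C(1+\Xi)$.

**Step IV (The supervisor).** For all $i$ and $t\le N$,
$$\tfrac78E_i(t)-\Xi\le\ell_i(t)-\sum_{s<t}|v_s|^2\le\tfrac98E_i(t)+\Xi . \tag{19}$$
Hence $\bar Q:=Q_{i_*}(N)\le C(1+\Xi)$. Each $Q_i$ is nondecreasing, so a switch away from $i$ requires $\lfloor Q_i\rfloor$ to increase from a value at most $\bar Q$. There are therefore at most $K(\bar Q+1)$ switches up to time $N$. Each adds a bounded amount to (18).

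Let $\tau$ be the last time up to $N$ at which a given index $i$ is selected. Then $\ell_i(\tau)\le\ell_{i_*}(\tau)+\bar Q+1$, and (19) gives $E_i(\tau)\le C(1+\Xi)$. Since $V_t\succeq I$,
$$\sum_{t<\tau}|\theta^i_{t+1}-\theta^i_t|^2\le\sum_{t<\tau}\gamma^i_t|v_t-e^i_t|^2\le C(1+\Xi).$$
Inverting the filter in (17) with $\theta'=\theta^i_t$ gives
$$\big|\hat y^i_t-y^{\theta^i_t}[u]_t\big|\le C\rho_0^{\,t}+C\sum_{s<t}\rho_0^{\,t-s}|\theta^i_{s+1}-\theta^i_s| .$$
Together with the bound on $E_i(\tau)$, this shows that the sum of $|\eta_t|^2$ over the times with $i_t=i$ is at most $C(1+\Xi)$. Summing over $i$ proves (18). ∎

## Appendix C: Proof of Theorem 4

Put $x=(u-u^*)1_{[0,N)}$. Expanding around $u^*$ in (9) and using $\langle\mu^*,x\rangle\le0$ gives, for every controller,
$$R_N\ge\gamma_0^2\|x\|^2-C. \tag{20}$$
We also use the fact that an almost periodic signal returns to any neighborhood of any of its values with bounded gaps.

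**Step I (Part (a)).** The upper bound and (13) follow from Remark 1 and Theorem 3.

For the lower bound, choose $(t_0,j)$ with $|u^*_{t_0,j}|<1$. Choose a multisine $f$ with frequencies in $\Lambda$ and $(G^*f)_{t_0,j}\ne0$. Let $\psi(\alpha)$ be the optimal input for the model $(a,b,d+\alpha f)$, with $\alpha$ in a small interval around $0$. The map $\psi$ is Lipschitz. It is not constant, since otherwise its multiplier would be nonzero at $(t_0,j)$ for $\alpha\neq0$.

Hence there is a smooth prior density $\varpi$, compactly supported in the interval and with finite Fisher information $I_\varpi$, such that
$$k_t=\int\psi_t'\,\varpi=-\int\psi_t\,\varpi'$$
is not identically zero. This signal is almost periodic by Proposition 1.

The plant is the same for all $\alpha$. The observations are thus equivalent to $\alpha f_s+\varepsilon_s$, with Fisher information $I_t\le C(t+1)$ up to time $t$. The van Trees inequality [22] states that every estimator of $\psi_t(\alpha)$ has Bayes mean-square error at least $|k_t|^2/(I_t+I_\varpi)$. Apply it to $u_t$, sum over $t$, and use (20). This gives the bound $c\log N$.

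**Step II (An invisible perturbation).** Let $\theta^\circ$ be locked. We find a model $\theta^1$ with the same plant, arbitrarily close to $\theta^\circ$, and a polynomial matrix $\Delta$ with $\Delta(0)=0$. The degree of $\Delta$ will be bounded in terms of $\theta^\circ$ and $\Lambda$ alone. The steady state of $\theta^1$ will satisfy
$$\Delta u^*\text{ is a multisine with frequencies in }\Lambda,\qquad (\Delta^*y^*)_{t,j}\ne0\ \text{ and }\ |u^*_{t,j}|<1\ \text{ for some }(t,j). \tag{21}$$

*Case 1: $y^*\ne0$ is a multisine.* Take $\theta^1=\theta^\circ$. Then $u^*=u^{\rm r}+G^{-1}y^*$ is a multisine too, and
$$\operatorname{mean}(y^{*\top}d)=\operatorname{mean}|y^*|^2+\operatorname{mean}(\mu^{*\top}u^*)>0 .$$
So some component $y^*_i$ has a nonzero coefficient at some $\lambda\in\Lambda$.

Pick an unsaturated pair $(t,j)$. By interpolation, choose a real scalar polynomial $\Delta_0$ with $\Delta_0(0)=0$ that removes all frequencies of $u^*$ and $y^*$ except $\lambda,\bar\lambda$. Prescribe its response at $\lambda$ so that $(\Delta_0^*y^*_i)_t\ne0$. Its degree is at most the total number of frequencies. Then $\Delta=\Delta_0\mathbf e_i\mathbf e_j^\top$ satisfies (21).

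*Case 2: $y^*$ is not a multisine.* Take $\theta^1=\theta^\circ$ and $p$ from Definition 2. Choose $j$ with $p_j\neq0$, and $t$ with $|u^*_{t,j}|<1$. For some $i$, the almost periodic signal $p_j^*y^*_i$ is nonzero. It is therefore nonzero at a time $t+k$ with $k\ge1$. Then $\Delta=q^k\mathbf e_ip$ satisfies (21).

*Case 3: $y^*=0$ and $m\ge2$.* Here $u^*=u^{\rm r}$, and the modulus of some channel has supremum $1$. Multiply that channel of $u^{\rm r}$ by $1+\tau$ and the others by $1-\tau'$, where $0<\tau\ll\tau'\ll1$.

The resulting model $\theta^1$ has $y^*\ne0$. By Proposition 1, its other channels never saturate. Let $j$ be one of them and take $p$ from (3). If $p_j^*y^*=0$, Case 1 applies with at most $\deg p+\nu$ frequencies. Otherwise the construction of Case 2 applies with $k=1$, since $t$ can be chosen freely.

*Case 4: $y^*=0$ and $m=1$.* Let $T$ be a multiple of the modulus in Definition 2 and of the orders of all roots of unity in $\Lambda$. Write $u^{\rm r}=u^{\rm p}+u^{\rm a}$, where $u^{\rm p}$ consists of the means over the residue classes modulo $T$.

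Since $|u^{\rm r}|\le1$, we have $u^{\rm a}=0$ on every class with $|u^{\rm p}|=1$. Such a class exists by locking. A class with $|u^{\rm p}|<1$ exists because $u^*$ is not permanently saturated.

Let $\theta^1$ have regulator input $(1+\tau)u^{\rm p}+(1-\tau')u^{\rm a}$, where $0<\tau\ll\tau'\ll1$. Let $\bar u$ be the optimal input for the regulator input $(1+\tau)u^{\rm p}$. It is $T$-periodic and lies within $C\tau$ of $u^{\rm p}$. Its multiplier is nonzero and is supported where $|u^{\rm p}|=1$. On the other classes,
$$|\bar u+(1-\tau')u^{\rm a}|\le1-\tau'(1-|u^{\rm p}|)+C\tau<1 .$$
Hence $\bar u+(1-\tau')u^{\rm a}$ is the optimal input of $\theta^1$, with the same multiplier. Case 1 applies with at most $T+\nu$ frequencies.

**Step III (Lower bound in (b)).** We use a two-point argument, as in [14]. Take $n\ge n_0+\deg\Delta$ and $\theta^1$ in the interior of $\mathcal B$. From now on, $d,u^*,y^*,\mu^*$ refer to $\theta^1$. For small $\alpha\ge0$, the model
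$$\theta(\alpha)=(a,\ b+\alpha a\Delta,\ d-\alpha\Delta u^*)$$
lies in $\mathcal B$. At the input $u^*$, its output is $y^*$ and its gradient is $-\mu^*+\alpha\Delta^*y^*$. Let $J_\alpha$ and $R_N^\alpha$ be its cost and regret, viewed as functions of the input sequence.

Let $f$ be the restriction of $\Delta^*y^*$ to the pairs $(t,j)$ with $0\le t<N$ and $|u^*_{t,j}|\le1-\beta$. By (21) and almost periodicity, $\|f\|^2\ge cN$ for a small fixed $\beta>0$ and large $N$. The multiplier $\mu^*$ vanishes on the support of $f$.

For a small constant $c'>0$, the input $u^*-c'\alpha f$ is admissible. Applying (9) to this input and to an arbitrary $u$ gives
$$\min J_\alpha\le J_\alpha(u^*)-c\alpha^2N+C,\qquad J_\alpha(u)\ge J_\alpha(u^*)-C\alpha\sqrt N\|x\|-C .$$
By Young's inequality and (20), every input sequence satisfies
$$R^\alpha_N\ge c\alpha^2N-C(1+R^0_N). \tag{22}$$

The outputs of $\theta(\alpha)$ and $\theta(0)$ differ by $\alpha\Delta(u-u^*)$. By the chain rule and (20), the Kullback–Leibler divergence of the closed-loop laws satisfies
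$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\alpha)\le C\alpha^2(1+\mathbb E_0R^0_N).$$
Set $\alpha^2=N^{-1/2}$, and suppose that $\mathbb E_0R^0_N\le c_0\sqrt N$. The event $R^0_N\le4c_0\sqrt N$ then has $\mathbb P_0$-probability at least $3/4$. For small $c_0$ and large $N$, Pinsker's inequality gives it $\mathbb P_\alpha$-probability at least $1/2$. Since regret is nonnegative, (22) yields $\mathbb E_\alpha R^\alpha_N\ge c\sqrt N$. This proves the lower bound.

Next, suppose that a deterministic controller satisfies (13). Run it on $\theta(0)$ without noise, so that $R^0_N$ is bounded and $u-u^*$ has finite energy on $t\ge0$. For a fixed small $\alpha>0$, the model $\theta(\alpha)$ produces the same measurements under the finite-energy noise $-\alpha\Delta(u-u^*)$. Then (13) makes $R^\alpha_N$ bounded, which contradicts (22).

**Step IV (Upper bound in (b)).** For $N_0=\lceil\sqrt N\rceil$ steps, apply independent inputs that are uniform on $\{\pm1\}^m$. Form the averages of $\tilde y_tu_{t-k}^\top$ for $1\le k\le2n$, and of $\tilde y_t\lambda^{-t}$ for $\lambda\in\Lambda$.

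These estimate the first $2n$ Markov parameters and the coefficients of $d$ with mean-square error $O(1/N_0)$. Indeed, up to a deterministic $O(1/N_0)$ term, each error is an absolutely summable combination of averages of martingale differences with bounded variance.

Choose $\theta'\in\mathcal B$ closest to these estimates in the same quantities. The polynomial $a'b-ab'=aa'(G-G')$ has degree at most $2n$. Its coefficients are therefore controlled by the first $2n$ Markov parameters of $G-G'$. Hence
$$\mathbb E\sup_u\|g^\theta[u]-g^{\theta'}[u]\|_\infty^2\le C/N_0 .$$
From time $N_0$, run (7) with $\theta_t=\theta'$. The proof of Lemma 3 applies for $t\ge N_0$, and we take $\mu_t=0$ earlier. Lemma 4 gives $\mathbb ER_N\le C(N_0+N/N_0)\le C\sqrt N$. ∎

## Appendix D: Proof of Theorem 5

**Step I (Concentration).** Put $E_t(\theta')=\sum_{s<t}|y^{\theta'}[u]_s-y^\theta[u]_s|^2$. The coefficients of a multisine are bounded by its supremum norm. Hence $\Theta$ has a subset of at most $N^C$ models that approximates every model output within $1/N$, for all inputs and all times $0\le t<N$.

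Apply the supermartingale bound of Appendix B to each model in this subset, and take a union bound. Also, $\sum_{t<N}|\varepsilon_t|\le CN\log N$ except with probability $1/(2N)$, which controls the approximation error. Thus, with probability at least $1-1/N$,
$$|\ell_t(\theta')-\ell_t(\theta)-E_t(\theta')|\le\tfrac12E_t(\theta')+\beta \tag{23}$$
for all $\theta'\in\Theta$ and $t\le N$. Here $\beta=C\log N\ge1$ does not depend on $\kappa_0$. The complementary event contributes $O(1)$ to $\mathbb E\bar R_N$.

Let $0=t_0<\dots<t_J\le N$ be the selection times, and let $\theta^j=(a_j,b_j,d_j)$ be selected at $t_j$. By (14) and (23),
$$E_{t_j}(\theta^j)\le2\beta\quad(j\le J),\qquad E_{t_{j+1}}(\theta^j)\ge\tfrac23(\kappa_0\log N-2\beta)\quad(j<J). \tag{24}$$
While $\theta^j$ is retained, $E_t(\theta^j)\le2(\kappa_0\log N+\beta)$. Theorem 2 therefore gives $\bar R_N=O((J+1)\log N)$. It remains to prove that $J=O(\log N)$.

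**Step II (Extrapolation).** If a multisine $\psi$ has at most $k$ frequencies and $t\ge k$, then
$$\|\psi\|_{[0,2t)}\le C_k\|\psi\|_{[0,t)}. \tag{25}$$
Indeed, along each progression with step $\lfloor t/k\rfloor$, the signal obeys a monic recurrence of order $k$ with coefficients bounded by $2^k$. The first $k$ nonnegative times of the progression lie in $[0,t)$, and at most $4k$ lie in $[0,2t)$.

**Step III (Counting the switches).** Write
$$f_j=aa_j\big(y^\theta[u]-y^{\theta^j}[u]\big)=\Pi_j(q)u+\psi_j .$$
Here $\Pi_j=a_jb-ab_j$ is a vector in $\mathbb R^l$ with $l=2nm^2$, and $\psi_j$ is a multisine with at most $2\nu$ frequencies. The filter $aa_j$ and its inverse are causal and stable. Hence $1+\|f_j\|_{[0,t)}$ and $1+E_t(\theta^j)^{1/2}$ are comparable.

Following the maximal-volume idea of [23], let $v_j$ be the largest absolute determinant of $l$ vectors taken from $\Pi_j,\dots,\Pi_J$ and the unit vectors divided by $N$. Then
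$$N^{-l}\le v_J\le\dots\le v_0\le C .$$
Put $k=2\nu(l+1)$, and suppose that some $j<J$ satisfies
$$v_j\le2v_{j+1},\qquad t_j\ge k,\qquad t_{j+1}\le2t_j. \tag{26}$$
By Cramer's rule, $\Pi_j$ is a combination of the vectors attaining $v_{j+1}$, with coefficients of modulus at most $2$. Subtract the corresponding combination of signals from $f_j$. Use $f_i$ for a vector $\Pi_i$, and the associated filter applied to $u$ for a scaled unit vector. The remainder is a multisine $\psi$ with at most $k$ frequencies.

By the first bound in (24), the subtracted signal has norm at most $C\sqrt\beta$ on $[0,t_{j+1})$, and $f_j$ has norm at most $C\sqrt\beta$ on $[0,t_j)$. Hence $\|\psi\|_{[0,t_j)}\le C\sqrt\beta$. By (25), the same bound holds on $[0,t_{j+1})$.

It follows that $E_{t_{j+1}}(\theta^j)\le C\beta$, with $C$ independent of $\kappa_0$. For large $\kappa_0$, this contradicts the second bound in (24).

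Thus every $j<J$ violates one of the conditions in (26). The first and third can each fail only $O(\log N)$ times, and the second at most $k$ times. Hence $J=O(\log N)$. ∎
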